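# Separating conflicting groups from randomly signed neutral nodes in arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflicting groups in a signed network are friendly inside and hostile to each other, and they are usually surrounded by many neutral nodes. We determine the computational price of the neutral nodes in a semi-random model. The graph is arbitrary, the signs inside a hidden set $S$ are arbitrary, and all other signs are independent and unbiased. For a graph with $n$ nodes, degeneracy $d$ and maximum degree $\Delta$, let
$$\gamma=\min\{(d\Delta)^{1/4},\ n^{1/8}d^{1/2}\}.$$
Given a bound $s\ge|S|$, our polynomial-time algorithm selects at most $3s$ nodes. With high probability, they retain the structure on $S$ up to an error $\tilde O(\gamma s)$ in cut norm. For uniform random signs and an oblivious adversary, this yields $k$ groups whose polarity is within a factor $\tilde O(kn^{1/8})$ of every solution with at least $|S|/2$ nodes. Under the bipartite planted clique conjecture the exponent $1/8$ is optimal, already for $k=2$. For all $n\ge\Delta\ge d\ge\log^2n$ we also construct instances on which low-degree polynomials fail just below polarity $\min\{d,\gamma\}$.

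## 1 Introduction

A signed network records whether each interaction is friendly or antagonistic. Tzeng, Ordozgoiti and Gionis [1], extending Bonchi et al. [2], proposed to search such a network for $k$ conflicting groups by maximizing a ratio called *polarity*. Nodes may remain neutral, and this is the main source of difficulty. For two groups that cover all nodes, an $O(\log n)$-approximation is known [3]. With neutral nodes, the best published ratio we know of is $\tilde O(n^{1/3})$ [4].

Tzeng et al. ask for better approximations and for recovery guarantees in their block model. They also ask why algorithms behave so differently on real and on synthetic networks. One visible difference is that real networks have hubs and irregular overlaps between neighborhoods. We therefore study the following question: *how strong must a conflict be before it can be efficiently separated from neutral nodes, if nothing is assumed about the graph?*

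Our only assumption is that edges touching a neutral node carry independent unbiased signs. Such signs produce polarity at most $\tilde O(\sqrt d)$, so exhaustive search detects anything stronger. Their spectral norm, however, is at least $\sqrt\Delta$. The semidefinite relaxation of Bhaskara et al. [4] can also overestimate their polarity by a factor $\tilde\Omega(n^{1/4})$.

We show that the price of efficiency, on the worst graph, is a factor $n^{1/8+o(1)}$ over the noise level $\sqrt d$. The upper bound is unconditional, and the lower bound assumes a standard conjecture.

- On every graph, the neutral nodes can be discarded, up to $O(|S|)$ of them, at a loss of $\tilde O(\gamma)$ per node of $S$ (Theorem 1). The adversary may choose $S$ and its signs after seeing the random signs.
- Against solutions with at least $|S|/2$ nodes, we obtain an $O(k\log n)$-approximation with additive loss $\tilde O(\gamma)$. For uniform signs and an oblivious adversary, we obtain a ratio $\tilde O(kn^{1/8})$ with no additive loss (Theorem 2).
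- In a block model on an arbitrary graph, we recover almost all of $S$ once each of its nodes has signal $\tilde\Omega(k\gamma)$ and $|S|$ is given (Corollary 1).
- Assuming the bipartite planted clique conjecture, the exponent $1/8$ cannot be lowered (Theorem 3). A low-degree lower bound matches the dependence on $n$, $d$ and $\Delta$ (Theorem 4).

These guarantees concern the semi-random model. We do not improve the worst-case approximation ratio.

## 2 Related work

**Polarity maximization.** Eigenvector rounding gives an $O(\sqrt n)$-approximation for two groups [2], and it underlies the method of [1]. Bhaskara et al. [4] obtain $\tilde O(n^{1/3})$ in general and $\tilde O(n^{1/4})$ on bipartite graphs. Their integrality-gap instance is a randomly signed $K_{\sqrt n,n}$, and Theorem 3 uses the same graph.

**Planted models.** Signed block models on random graphs are studied in [5]. Recovery on a prescribed graph is studied by Abbe et al. [6] and, for general constraints, by Guruswami et al. [7]. In those works every node carries a label. Mardia et al. [8] consider planted cliques observed through a mask, but there the algorithm chooses the mask and the clique is placed at random.

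**Sparse singular values.** The closest algorithmic work is by Diakonikolas, Hopkins, Pensia and Tiegel [9]. They certify sparse singular values of fully observed subgaussian matrices, with nearly matching low-degree bounds, and an eighth root also appears in their estimate. That setting corresponds to a complete bipartite graph. We handle every pattern of edges, with bounds that scale with its sparsity, but we do not produce certificates.

**Techniques.** Down-weighting rows until the remainder looks random comes from robust statistics [10, 11]. We also use diagonal deletion in Gram matrices [12], normalization by regularized degrees [13], the discretization argument of Bilu and Linial [14], and the use of Grothendieck's inequality for block models [15]. The lower bounds use the rotation idea of Brennan and Bresler [16] and a standard low-degree computation [17]. Our main new ingredient is a family of covariance tests, each rooted at a node and weighted by square roots of neighborhood overlaps.

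## 3 Preliminaries

Let $G=(V,E)$ have $n$ nodes, maximum degree $\Delta$ and degeneracy $d\ge1$. Thus every subgraph has a node of degree at most $d$, and $\gamma\ge\sqrt d$. A *signing* of $G$ is a symmetric matrix with entries in $[-1,1]$ that vanishes outside $E$. We write $L=\log n$, and $\tilde O$ hides powers of $L$. *With high probability* means with probability $1-O(n^{-c})$, where $c$ is any fixed constant.

The matrix $M[X]$ is $M$ with all entries outside $X\times X$ set to zero, and $M^\circ$ is $M$ with its diagonal set to zero. The vector $x^W$ is $x$ with all entries outside $W$ set to zero. Unmarked norms are Euclidean or spectral. The cut norm is taken in the form
$$\|M\|_\square=\max_{x,y\in[-1,1]^n}x^TMy.$$
Let $\mathrm{SDP}(M)$ be the maximum of $\langle M,Y\rangle$ over $Y\succeq0$ with all $Y_{ii}\le1$. We use three known results.

- **Grothendieck's inequality** (see [18]). For every such $Y$, $|\langle M,Y\rangle|\le2\|M\|_\square$.
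- **Charikar–Wirth rounding** [3]. For symmetric $M$ with zero diagonal, a randomized polynomial-time algorithm finds a sign vector $x$ with $x^TMx=\Omega(\mathrm{SDP}(M)/L)$.
- **Matrix Bernstein inequality** [19]. Let $X_l$ be independent, symmetric, centered matrices of order at most $n$. If $\|X_l\|\le1$ and $\|\sum_l\mathbb EX_l^2\|\le1$, then $\|\sum_lX_l\|=O(L)$ with high probability.

We treat convex programs as solved exactly, since inverse-polynomial errors only change constants.

**Note.** The proofs are in Appendices A–H.

## 4 Problem formulation

Let $S_1,\dots,S_k$ be disjoint groups, some possibly empty, with $2\le k\le n$. Set $Y_{ij}=1$ for nodes in the same group and $Y_{ij}=-1/(k-1)$ for nodes in different groups. Set $Y_{ij}=0$ if either node is in no group. Then $Y\succeq0$. The *polarity* of the groups under a signing $A$ is
$$\frac{\langle A,Y\rangle}{|S_1\cup\dots\cup S_k|},\tag{1}$$
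which is the objective of [1]. It never exceeds $2d$.

A *noise matrix* is a random signing $\Xi$ whose entries on the edges are independent and have mean zero. The input $A$ and the hidden set $S$ have two properties.

**Property 1** *Outside $S\times S$, the signing $A$ agrees with a noise matrix $\Xi$.*

**Property 2** *The set $S$ and the signing $A[S]$ are arbitrary, and may depend on $\Xi$.*

We call $A$ an *alteration* of $\Xi$ on $S$, and we call the nodes outside $S$ *neutral*. The alteration is *oblivious* if $(S,A[S])$ is independent of $\Xi$. The graph is fixed before $\Xi$ is drawn. The algorithm sees $G$ and $A$.

Given an integer $s$ with $|S|\le s\le n$, we seek a set $U$ of size $O(s)$ for which $\|A[S]-A[S\cap U]\|_\square$ is small. Such a set preserves the value of every division of $S$ into groups, for all $k$ at once.

## 5 Proposed approach

We remove a few nodes so that the rest of the matrix passes tests that noise would pass. The removed nodes form $U$. We then show that the part of $S$ that was not removed carries little signal.

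### 5.1 Tests that noise passes

Orient $G$ by a degeneracy ordering, so that each node $l$ has a set $N(l)$ of at most $d$ out-neighbors. Let $\vec A$ retain the entries $A_{li}$ with $i\in N(l)$, so that $A=\vec A+\vec A^T$. Call its rows $b_l$. Define $\vec\Xi$ and its rows $\xi_l$ likewise. The rows $\xi_l$ are independent, and $b_l=\xi_l$ for neutral $l$.

Let $V_j$ contain the nodes with in-degree in $[2^j,2^{j+1})$. There are $O(L)$ such classes. Define the overlap $o_j(r,l)=|N(r)\cap N(l)\cap V_j|$. Counting arcs gives
$$|V_j|\le nd/2^j,\qquad\sum_lo_j(r,l)\le d\,2^{j+1}.\tag{2}$$

A *test* is a pair $(W,w)$, where $W\subseteq V$ is nonempty and $w$ is a nonzero, nonnegative vector of row weights. Let $\mathcal Y_W$ be the set of matrices $Y\succeq0$ supported on $W\times W$, with $Y_{ii}\le1$ and $\operatorname{tr}Y\le s$. Put
$$\nu_i=\sum_{l:\,i\in N(l)}w_l^2,\qquad \nu=\max_{X\subseteq W,\,|X|\le s}\sum_{i\in X}\nu_i,\qquad\beta(W,w)=ds\|w\|_\infty+\sqrt{d\,\nu\min\{s,|W|\}}.$$
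The family of tests depends only on $G$ and $s$.

**Global regime: $\Delta\le d\sqrt n$ or $s\ge\sqrt n$.** We use the single test $W=V$, $w\equiv1$. Since $\nu\le\min\{s\Delta,nd\}$,
$$\beta\le2s\min\{\sqrt{d\Delta},\ d\sqrt{n/s}\}\le2s\gamma^2.\tag{3}$$

**Rooted regime: $\Delta>d\sqrt n$ and $s<\sqrt n$.** For every class $j$ and every root $r$ with an out-neighbor in $V_j$, we use $W=V_j$ and $w_l=\sqrt{o_j(r,l)}$. Here $\nu\le d\|w\|^2\le d^22^{j+1}$. By (2),
$$\beta\le d^{3/2}s+d^2\sqrt{2n}\le3d^2\sqrt n=3\gamma^4.\tag{4}$$
The in-degree $2^j$ cancels in (4). This is why the bound holds for every graph.

**Lemma 1** *There is a constant $C$ such that, with high probability, all of the following hold.*

*(a) $\|\Xi[X]\|_\square\le C\sqrt{dL}\,|X|$ for every $X\subseteq V$.*

*(b) Every submatrix of $\vec\Xi$ with at most $t$ arcs in each row and column has squared spectral norm at most $CL^3t$.*

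*(c) $|\langle\xi_r^{V_j},\xi_l\rangle|\le C\sqrt{L\,o_j(r,l)}$ for all $j$ and all $r\ne l$.*

*(d) For every test $(W,w)$ in the family, every $Y\in\mathcal Y_W$, and every $z\in[0,1]^n$ with $\sum_lz_l\le3s$,*
$$\Big|\sum_l(1-z_l)\,w_l\,\xi_l^TY^\circ\xi_l\Big|\le CL^4\beta(W,w).$$

By (a) and Grothendieck's inequality, every solution has polarity $O(\sqrt{dL})$ under pure noise.

### 5.2 Trimming

Let $Q\subseteq\mathbb R^n$ be a compact set of score vectors, and let $1/\mathrm{poly}(n)\le\varepsilon\le1$. The following convex program balances the number of removed nodes against the largest remaining total score.

---
**Algorithm 1:** Trim$(Q)$

1. Define $\kappa(z)=\max\{0,\ \max_{q\in Q}\sum_l(1-z_l)q_l\}$.
2. Find $z\in[0,1]^n$ minimizing $\sum_lz_l+\varepsilon s\,\kappa(z)$.
3. Return $T=\{l:z_l>1/2\}$.

---

**Lemma 2** *Suppose that $|\sum_{l\notin S}(1-z'_l)q_l|\le1$ for all $q\in Q$ and all $z'\in[0,1]^n$ with $\sum_lz'_l\le2s$. Then the output of Trim satisfies $|T|\le4s$ and $|T\setminus S|\le4\varepsilon s$. Moreover, $\sum_{l\in S}(1-z_l)q_l\le3/\varepsilon$ for all $q\in Q$.*

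### 5.3 Localization

Call a pair $r\ne l$ *visible* if $|\langle b_r^{V_j},b_l\rangle|>C\sqrt{L\,o_j(r,l)}$ for some $j$. The algorithm first selects rows. It then selects the columns on which those rows carry signal.

---
**Algorithm 2:** Localize$(G,A,s,\varepsilon)$

1. Let $P$ be the endpoints of a maximal matching of visible pairs.
2. Let $Q_1$ consist of the vectors $q_l=w_l\,b_l^TY^\circ b_l/(CL^4\beta(W,w))$, over all tests $(W,w)$ and all $Y\in\mathcal Y_W$.
3. Set $T_1=\mathrm{Trim}(Q_1)$ and $\Phi=P\cup T_1$.
4. Let $H$ be the nodes that receive more than $d/\varepsilon$ arcs from $\Phi$. For $i\notin H$, let $c_i$ be column $i$ of $\vec A$ restricted to the rows $\Phi$. For $i\in H$, let $c_i=0$.
5. Let $Q_2$ consist of the vectors $q_i=\varepsilon\langle c_i,u\rangle^2/(CL^3d)$, over all unit vectors $u$.
6. Set $T_2=\mathrm{Trim}(Q_2)$ and return $U=\Phi\cup H\cup T_2$.

---

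Evaluating $\kappa$ and a subgradient takes $O(nL)$ semidefinite programs for $Q_1$, and one eigenvalue computation for $Q_2$. So the algorithm is deterministic and runs in polynomial time.

The next lemma is the core of the analysis. In the rooted regime, rows that correlate with a common vector must correlate with each other. If no pair is visible, their overlaps must be large enough to hide these correlations. The test rooted at one of these rows then gives the others large weight, and exposes them.

**Lemma 3** *If the conclusions of Lemma 1 hold, then every $x\in[-1,1]^n$ supported on $S$ satisfies*
$$\sum_{l\in S\setminus\Phi}|\langle b_l,x\rangle|=O(L^3\gamma s/\sqrt\varepsilon).$$

**Theorem 1** *Fix any graph $G$, an integer $1\le s\le n$, and $\varepsilon\in[1/n,1]$. With high probability over the noise matrix, the following holds for every alteration $A$ on every set $S$ with $|S|\le s$. The set $U=\mathrm{Localize}(G,A,s,\varepsilon/14)$ satisfies*
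$$|U\setminus S|\le(1+\varepsilon)s,\qquad\|A[S]-A[S\cap U]\|_\square=O(L^3\gamma s/\varepsilon).$$
*For an oblivious alteration, $|U\setminus S|\le\varepsilon s$ with high probability.*

## 6 Finding the conflicting groups

Once $U$ is known, we can afford to assign all of its nodes to groups. Let $\mathrm{OPT}_S$ be the largest polarity of $k$ groups that together contain at least $|S|/2$ nodes. This includes every partition of $S$. Without a size condition, taking $S=V$ would give back the worst-case problem.

**Theorem 2** *A randomized polynomial-time algorithm, given only $G$, $A$ and $k$, returns $k$ groups whose polarity $\mathrm{ALG}$ satisfies the following with high probability.*

*(a) For every alteration of a noise matrix,*
$$\mathrm{OPT}_S\le O(kL)\cdot\mathrm{ALG}+O(L^3\gamma).$$

*(b) If the noise consists of uniform signs, and the alteration is oblivious with values $\pm1$ on $E$, then*
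$$\mathrm{OPT}_S\le\tilde O(kn^{1/8})\cdot\mathrm{ALG}.$$

We next consider a *block model on $G$*. Fix groups $S_1,\dots,S_k$ with union $S$. The entries of the signing $A$ on the edges are independent. Their means are nonnegative within groups, nonpositive between groups, and zero on edges with a neutral endpoint. The means may vary from edge to edge.

**Corollary 1** *There is a constant $C'$ with the following property. Let $\varepsilon\in[1/n,1]$, and suppose that in a block model on $G$ every $i\in S$ satisfies*
$$\sum_j|\mathbb EA_{ij}|\ge C'kL^3\gamma/\varepsilon^2.$$
*Given $s=|S|$, the set $U$ of Theorem 1 satisfies $|U\triangle S|\le2\varepsilon s$ with high probability. For $k=2$, a polynomial-time rounding then splits $U$ into two groups whose expected polarity is at least $1-O(\varepsilon)$ times the expected polarity of $S_1,S_2$.*

The m-SSBM used in [1] is the case where $G$ is complete and absent edges are zero entries. There $\gamma=\sqrt{n-1}$.

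## 7 Lower bounds

Theorem 2(a) distinguishes pure noise from any alteration in which $S$ splits into two groups of polarity $C''L^3\gamma$, for a large constant $C''$. We show that even this detection task becomes hard below $\gamma$, on suitable graphs.

In the *bipartite planted clique* problem, we observe an $m\times m'$ matrix of uniform signs. Under the alternative, a uniformly random $k_1\times k_2$ submatrix is set to $+1$. The conjecture of Brennan and Bresler [16, Conjecture 2.3] implies the following. If $m$ and $m'$ are polynomially related, $k_1=o(\sqrt m)$ and $k_2=o(\sqrt{m'})$, then no randomized polynomial-time test has error probability $o(1)$.

**Theorem 3** *Assume the bipartite planted clique conjecture, and fix $c>0$. Let $G=K_{m,m^2}$ with $m$ a power of two, so that $\gamma=\Theta(n^{1/8}\sqrt d)$. There is an oblivious $\pm1$ alteration of uniform signs with two properties.*

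*(a) With probability $1-o(1)$, the set $S$ splits into two groups of polarity at least $\gamma n^{-c}$.*

*(b) No randomized polynomial-time test distinguishes it from uniform signs with error probability $o(1)$.*

*Consequently, no polynomial-time algorithm improves the loss in Theorem 1, or the ratio in Theorem 2(b) for $k=2$, by a factor $n^{\Omega(1)}$.*

The next result is unconditional and covers the other values of $d$ and $\Delta$. It applies only to polynomial tests.

**Theorem 4** *Let $n\ge\Delta\ge d\ge\log^2n$, and define $\gamma$ from these numbers. Let $n^{-1/5}\le\mu\le1$ and $D\ge1$ satisfy $\mu^2\sqrt D\to0$. There are distributions $\mathbb Q$ and $\mathbb P$ on signed graphs with the following properties.*

*(a) The underlying graph has the same law under both. With probability $1-o(1)$ it has at most $2n$ nodes, degeneracy at most $2d$, and maximum degree at most $2\Delta$.*

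*(b) Under $\mathbb Q$ the signs are uniform. Under $\mathbb P$ they are an oblivious alteration, and with probability $1-o(1)$ the set $S$ splits into two groups of polarity $(1+o(1))\mu\min\{d,\gamma\}$.*

*(c) Every polynomial $f$ of degree at most $D$ in the signed adjacency matrix satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$.*

## 8 Conclusions and future work

When neutral nodes have independent unbiased signs, they can be removed at a cost of $\tilde O(\min\{(\Delta/d)^{1/4},n^{1/8}\})$ times the noise level $\sqrt d$. This factor is polylogarithmic on nearly regular graphs. Under the bipartite planted clique conjecture, it is polynomial on some graphs with hubs. Degree heterogeneity alone can therefore make an instance harder than a regular benchmark with the same ratio of polarity to noise.

Three questions remain open. We do not know the optimal loss as a function of $s$ when $s<\sqrt n$. We do not know whether the polarity of pure noise can be certified to be $\tilde O(\gamma)$ on every graph. Finally, our algorithm solves many semidefinite programs, and a scalable version would be needed for large networks.

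## References

[1] R.-C. Tzeng, B. Ordozgoiti, A. Gionis. Discovering conflicting groups in signed networks. NeurIPS, 2020.

[2] F. Bonchi, E. Galimberti, A. Gionis, B. Ordozgoiti, G. Ruffo. Discovering polarized communities in signed networks. CIKM, 2019.

[3] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS, 2004.

[4] A. Bhaskara, M. Charikar, R. Manokaran, A. Vijayaraghavan. On quadratic programming with a ratio objective. ICALP, 2012.

[5] X. Wang, P. Wang, A. M.-C. So. Exact community recovery over signed graphs. arXiv:2202.12255.

[6] E. Abbe, A. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. IEEE Trans. Network Science and Engineering, 2014.

[7] V. Guruswami, J.-T. Hsieh, P. Kothari, P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. FOCS, 2023.

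[8] J. Mardia, K. A. Verchand, A. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.

[9] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.

[10] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[11] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[12] L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. COLT, 2016.

[13] J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. SODA, 2023.

[14] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.

[15] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probability Theory and Related Fields, 2016.

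[16] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020. arXiv:2005.08099.

[17] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[18] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Computing, 2006.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

# Supplementary material

## A Proof of Lemma 1

**Proof:** For $u,v\in\{0,\pm1\}^n$, let $e(u,v)$ count the arcs from the support of $u$ to the support of $v$. At most $(4n)^t$ pairs have $\|u\|^2+\|v\|^2=t$. Hoeffding's inequality and a union bound give, with high probability, for all $u$ and $v$,
$$|u^T\vec\Xi v|=O\Big(\sqrt{L\,e(u,v)\,(\|u\|^2+\|v\|^2)}\Big).\tag{5}$$

(a) The cut norm is attained at sign vectors. If both supports lie in $X$, then $e(u,v)\le d|X|$. Apply (5) to both terms of $\Xi=\vec\Xi+\vec\Xi^T$.

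(b) For $u,v$ supported on the rows and columns of the submatrix, $e(u,v)\le t\min\{\|u\|^2,\|v\|^2\}$. So (5) is $O(\sqrt{Lt}\,\|u\|\|v\|)$.

Let $x$ be a unit vector whose sorted absolute entries are $x_{(1)}\ge\dots\ge x_{(n)}$, and set $x_{(n+1)}=0$. Then $x=\sum_p(x_{(p)}-x_{(p+1)})u_p$, where $u_p$ is the sign vector of the $p$ largest entries. By Cauchy–Schwarz,
$$\sum_p(x_{(p)}-x_{(p+1)})\sqrt p=\sum_px_{(p)}(\sqrt p-\sqrt{p-1})=O(\sqrt L).$$
Decomposing both unit vectors in this way bounds the spectral norm by $O(L^{3/2}\sqrt t)$.

(c) The inner product is a sum of $o_j(r,l)$ independent centered terms in $[-1,1]$. Apply Hoeffding's inequality and a union bound.

(d) We first treat $z=0$. Fix a test, and let $s_W=\min\{s,|W|\}$ and
$$\lambda=d\|w\|_\infty+\sqrt{d\nu/s_W}.$$
Let $\Lambda$ be the diagonal matrix on $W$ with $\Lambda_{ii}=\lambda+d\nu_i/\lambda$. Put
$$F_l=\big(\xi_l^W(\xi_l^W)^T\big)^\circ,\qquad X_l=w_l\Lambda^{-1/2}F_l\Lambda^{-1/2}.$$
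These matrices are independent and centered. Since $\|F_l\|\le d$, we have $\|X_l\|\le w_ld/\lambda\le1$.

The $(i,i')$ entry of $\mathbb E[F_l\Lambda^{-1}F_l]$ is
$$\sum_{p\in W\setminus\{i,i'\}}\mathbb E[\xi_{li}\,\xi_{lp}^2\,\xi_{li'}]/\Lambda_{pp}.$$
It vanishes unless $i=i'\in N(l)$, and then it is at most $d/\lambda$. Hence $\sum_l\mathbb EX_l^2$ is diagonal, with entries at most $d\nu_i/(\lambda\Lambda_{ii})\le1$.

By matrix Bernstein and a union bound over the $O(nL)$ tests, $\pm\sum_lw_lF_l\preceq O(L)\Lambda$ with high probability. Therefore every $Y\in\mathcal Y_W$ satisfies
$$\Big|\sum_lw_l\,\xi_l^TY^\circ\xi_l\Big|\le O(L)\langle\Lambda,Y\rangle\le O(L)(\lambda s_W+d\nu/\lambda)=O(L\beta).\tag{6}$$

Next let $R$ be any set of at most $3s$ rows, and let $\deg_R(i)$ count the arcs from $R$ to $i$. Partition the columns into $O(L)$ sets: $I_0$ has $\deg_R\le d$, and $I_h$ has $2^{h-1}d<\deg_R\le2^hd$ for $h\ge1$. Since $Y\succeq0$,
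$$\xi_l^TY\xi_l\le O(L)\sum_h\xi_l^T\,Y[I_h]\,\xi_l.$$
Applying (b) to each submatrix $R\times I_h$ gives
$$\sum_{l\in R}\xi_l^TY\xi_l\le O(L^4)\sum_h2^hd\operatorname{tr}Y[I_h]\le O(L^4)\Big(ds+2\sum_i\deg_R(i)\Big)=O(L^4ds).$$
Also $|\xi_l^TY^\circ\xi_l|\le\xi_l^TY\xi_l+d$. So
$$\sum_{l\in R}w_l\,|\xi_l^TY^\circ\xi_l|=O(L^4ds\|w\|_\infty)=O(L^4\beta).$$
Every admissible $z$ is a convex combination of indicators of such sets $R$. Together with (6), this proves (d). $\square$

## B Proof of Lemma 2

**Proof:** The hypothesis gives $\kappa(\mathbf 1_S)\le1$, so the optimal value is at most $s+\varepsilon s\le2s$. Hence $\sum_lz_l\le2s$, $|T|\le4s$ and $\kappa(z)\le2/\varepsilon$.

Applying the hypothesis with $z'=z$ gives, for all $q\in Q$,
$$\sum_{l\in S}(1-z_l)q_l\le\kappa(z)+1\le3/\varepsilon.$$
Applying it again with $z'=0$ gives $\kappa(z^S)\le\kappa(z)+2$. Since $z$ is at least as good as $z^S$, we get $\sum_{l\notin S}z_l\le2\varepsilon s$. So $|T\setminus S|\le4\varepsilon s$. $\square$

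## C Proof of Lemma 3

**Proof:** We check the hypothesis of Lemma 2 for $Q_1$. Given $z'$, raise its entries on $S$ to $1$. The new vector has sum at most $3s$, and $b_l=\xi_l$ outside $S$. So the hypothesis follows from Lemma 1(d).

For a test $(W,w)$, take $Y=x^W(x^W)^T\in\mathcal Y_W$. Then $\langle b_l,x^W\rangle^2\le b_l^TY^\circ b_l+d$. Since $1-z_l\ge1/2$ outside $T_1$, Lemma 2 gives
$$\sum_{l\in S\setminus\Phi}w_l\langle b_l,x^W\rangle^2\le2\sum_{l\in S}(1-z_l)\,w_l\,(b_l^TY^\circ b_l+d)=O(L^4\beta/\varepsilon).\tag{7}$$

(Case 1) *Global regime.* By (3), (7) and Cauchy–Schwarz,
$$\sum_{l\in S\setminus\Phi}|\langle b_l,x\rangle|=O(L^2\gamma s/\sqrt\varepsilon).$$

(Case 2) *Rooted regime.* Fix a class $j$. Write $\langle b_l^{V_j},x\rangle=y_la_l$ with $y_l=\pm1$ and $a_l\ge0$. Set
$$\vartheta=L^{9/8}\gamma\,\varepsilon^{-1/4},\qquad K=\{l\in S\setminus\Phi:\ a_l\ge\vartheta\}.$$
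By (4) and (7), every root $r$ satisfies
$$\sum_{l\in K}\sqrt{o_j(r,l)}=O\Big(\frac{L^4\gamma^4}{\varepsilon\vartheta^2}\Big)=O(\vartheta^2/\sqrt L).$$
The matching is maximal and $K$ avoids $P$, so no pair in $K$ is visible. Therefore
$$\Big\|\sum_{l\in K}y_l\,b_l^{V_j}\Big\|^2\le\sum_{r\in K}\Big(d+C\sqrt L\sum_{l\in K}\sqrt{o_j(r,l)}\Big)=O(s\vartheta^2),$$
where we used $d\le\gamma^2\le\vartheta^2$.

Taking the inner product with $x$, whose norm is at most $\sqrt s$, gives $\sum_{l\in K}a_l=O(s\vartheta)$. The other rows of $S\setminus\Phi$ contribute at most $s\vartheta$. Summing over the $O(L)$ classes completes the proof. $\square$

## D Proof of Theorem 1

**Proof:** Assume the conclusions of Lemma 1, which involve only $\Xi$. We analyze Localize with parameter $\varepsilon$ and rescale at the end.

By Lemma 1(c), every visible pair meets $S$. So $|P|\le2s$ and $|P\setminus S|\le s$. If the alteration is oblivious, condition on $(S,A[S])$. The row of a neutral node is then independent of every other row. Hoeffding's inequality shows that, with high probability, no neutral node is in a visible pair. In that case $P\subseteq S$.

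As shown in Appendix C, Lemma 2 applies to $Q_1$. Hence $|\Phi|\le6s$ and $|T_1\setminus S|\le4\varepsilon s$. At most $d|\Phi|$ arcs leave $\Phi$, so $|H|\le6\varepsilon s$.

The submatrix of $\vec\Xi$ on $\Phi\times(V\setminus H)$ has at most $d/\varepsilon$ arcs in each row and column. By Lemma 1(b), its squared norm is at most $CL^3d/\varepsilon$. For $i\notin S\cup H$, the vector $c_i$ is a column of this submatrix. So Lemma 2 applies to $Q_2$. It gives $|T_2\setminus S|\le4\varepsilon s$ and, for all unit vectors $u$,
$$\sum_{i\in S\setminus U}\langle c_i,u\rangle^2\le6CL^3d/\varepsilon^2.\tag{8}$$
Altogether, $|U\setminus S|\le|P\setminus S|+14\varepsilon s$.

Now let $x,y\in[-1,1]^n$ be supported on $S$. We split $x^T(\vec A[S]-\vec A[S\cap U])y$ by rows.

- Rows in $\Phi$ lie in $U$, so only the columns in $S\setminus U$ remain. By (8), they contribute $O(L^{3/2}\sqrt d\,s/\varepsilon)$.
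- A row $l\in S\setminus\Phi$ contributes $x_l\langle b_l,y\rangle$ if $l\notin U$, and $x_l\langle b_l,y^{S\setminus U}\rangle$ if $l\in U$. By Lemma 3, applied twice, these rows contribute $O(L^3\gamma s/\sqrt\varepsilon)$.

Adding the transpose at most doubles the bound. Replacing $\varepsilon$ by $\varepsilon/14$ gives the theorem. $\square$

## E Proof of Theorem 2

**Proof:** We first show how to turn any nonempty set $U$ into $k$ groups of polarity
$$\Omega\Big(\frac{\mathrm{SDP}(A[U])}{kL\,|U|}\Big).\tag{9}$$
Obtain $x\in\{\pm1\}^U$ by Charikar–Wirth rounding. Let $v\in\{0,\pm1\}^k$ have $\lfloor k/2\rfloor$ entries of each sign. Independently place each $i\in U$ in group $a$ with probability $(1+x_iv_a)/k$.

Two distinct nodes share a group with probability $1/k+\|v\|^2x_ix_j/k^2$. So their entry $Y_{ij}$ in (1) has mean
$$\frac{\|v\|^2}{k(k-1)}\,x_ix_j.$$
The coefficient is at least $1/k$. The method of conditional expectations now gives (9).

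The algorithm tries every $t\in[n]$ in the constructions below and returns the best solution found. It also tries every single edge. We may assume $\mathrm{OPT}_S>0$.

(a) Let $X$ be the support of a solution attaining $\mathrm{OPT}_S$, and let $t=|X|\ge|S|/2$. The input is also an alteration on $S\cup X$, which has at most $s=\min\{3t,n\}$ nodes. With high probability, Theorem 1 holds for all values of $s$ at once. With $\varepsilon=1$, it gives $|U|\le9t$ and
$$\|A[X]-A[X\cap U]\|_\square=O(L^3\gamma t),$$
since passing to a principal submatrix does not increase the cut norm. By Grothendieck's inequality,
$$\mathrm{SDP}(A[U])\ge\big(\mathrm{OPT}_S-O(L^3\gamma)\big)\,t.$$
Together with (9), this proves (a).

(b) Let $C_h$ be the $h$-core of $G$, that is, the largest node set inducing minimum degree at least $h$. Let $h\ge0$ be least with $|C_{h+1}|\le4t$.

Delete the edges inside $C_{h+1}$. The remaining graph depends only on $G$ and $t$, and has degeneracy at most $h$. Localize on this graph as in (a), taking $U=\emptyset$ if it has no edges. Then add $C_{h+1}$ to $U$. The deleted edges lie inside the enlarged set, and enlarging $U$ at most doubles the cut norm of the lost part. The argument of (a) now gives
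$$\mathrm{OPT}_S\le O(kL)\,\mathrm{ALG}+O(L^3n^{1/8}\sqrt h).$$
It remains to show that $\sqrt h=O(kL)\,\mathrm{ALG}$. If $h\le L^2$, this holds because a single edge has polarity at least $1/(k-1)$.

Otherwise $|C_h|>\max\{L^2,2|S|\}$, and the algorithm also applies (9) to $C_h$. Condition on $(S,A[S])$. Order $C_h$ with the nodes of $S$ first and the neutral nodes in random order. Each neutral node has at least $h/2$ earlier neighbors with probability at least $1/2$. So we can fix an order, independent of the noise, in which at least $|C_h|/4$ neutral nodes have this property.

Choose signs on $S\cap C_h$ with nonnegative quadratic value. They exist because random signs have mean value zero. Give each later node $i$ the sign of $\sum_{j<i}A_{ij}x_j$. This increases the value by twice the absolute value of that sum.

Each sum consists of fresh uniform signs, so the increments are independent. By the Paley–Zygmund inequality, at least $|C_h|/4$ of them are each $\Omega(\sqrt h)$ with constant probability. A Chernoff bound gives $\mathrm{SDP}(A[C_h])=\Omega(\sqrt h\,|C_h|)$ with high probability. Now (9) completes the proof. $\square$

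## F Proof of Corollary 1

**Proof:** The block model is an oblivious alteration of $\Xi=A-A[S]$, so $|U\setminus S|\le\varepsilon s$. Let $M=\mathbb EA$ and $\delta=C'kL^3\gamma/\varepsilon^2$. Lemma 1(a) applies to the noise matrix $(A-M)/2$.

Choose a group $S_a$ that contains at least a $1/k$ fraction of $S\setminus U$. Let $x=\mathbf 1_{S_a\setminus U}$ and $y=\mathbf 1_{S_a}-\mathbf 1_{S\setminus S_a}$. Then
$$x^T(A[S]-A[S\cap U])y=x^TAy\ge\delta\,|S\setminus U|/k-O(\sqrt{dL}\,s).$$
By Theorem 1, $|S\setminus U|\le\varepsilon s$ when $C'$ is large enough.

For $k=2$, let $x^*=\mathbf 1_{S_1}-\mathbf 1_{S_2}$ and $\omega=\sum_{i,j}|M_{ij}|\ge\delta s$. The planted groups have expected polarity $\omega/s$. Theorem 1 and Lemma 1(a), evaluated at $x^*$, give
$$\sum_{i,j\in U}|M_{ij}|\ge(1-\varepsilon)\omega.$$
Let $Y$ attain $\mathrm{SDP}(A[U])$, with unit diagonal. By optimality of $Y$, Grothendieck's inequality and Lemma 1(a),
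$$\sum_{i,j\in U}|M_{ij}|\,(1-x_i^*x_j^*Y_{ij})=O(\sqrt{dL}\,s)\le\varepsilon^2\omega.$$
Round $Y$ by a random hyperplane to obtain $\hat x\in\{\pm1\}^U$. For $i,j\in S\cap U$,
$$\Pr[\hat x_i\hat x_j\ne x_i^*x_j^*]=\frac{\arccos(x_i^*x_j^*Y_{ij})}{\pi}\le\sqrt{(1-x_i^*x_j^*Y_{ij})/2}.$$
By Cauchy–Schwarz, such pairs have expected total weight at most $\varepsilon\omega$ under $|M_{ij}|$. Using Lemma 1(a) once more, $\mathbb E\,\hat x^TA\hat x\ge(1-O(\varepsilon))\omega$. Finally, $|U|\le(1+\varepsilon)s$. $\square$

## G Proof of Theorem 3

**Proof:** We may assume $c<1/4$. Here $n=m+m^2$, $d=m$, $\Delta=m^2$ and $\gamma=m^{3/4}$.

Take an $m\times m^2$ instance of bipartite planted clique with $k_1=\lfloor m^{1/2-c}\rfloor$ and $k_2=\lfloor m^{1-c}\rfloor$. Multiply each entry by the absolute value of an independent standard Gaussian. Multiply the result on the left by the Hadamard matrix $\mathsf H_{ip}=(-1)^{\langle i,p\rangle}$, indexed by $\mathbb F_2^{\log_2m}$. Take entrywise signs, and use them as the signing $A$ of $K_{m,m^2}$.

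A column of uniform signs becomes a standard Gaussian vector, and $\mathsf H/\sqrt m$ is orthogonal. So that column is mapped to uniform signs. The null distribution is therefore preserved. If the clique is $I\times J$, the output is an oblivious alteration on the set $S$ consisting of all $m$ rows and the columns $J$. This proves (b).

For (a), let $h=\mathsf H\mathbf 1_I$. Then $\sum_ih_i^2=mk_1$. Also, $\sum_ih_i^4$ is $m$ times the number of quadruples in $I^4$ with sum zero. This number has expectation at most
$$3k_1^2+k_1^4/(m-3)=O(k_1^2).$$
By Markov's inequality, $\sum_ih_i^4\le mk_1^2L$ with probability $1-o(1)$. Fix such an $I$. Hölder's inequality gives
$$\sum_i|h_i|\ge\frac{(\sum_ih_i^2)^{3/2}}{(\sum_ih_i^4)^{1/2}}\ge m\sqrt{k_1/L}.\tag{10}$$

For $l\in J$, the entry $A_{il}$ is the sign of $u_i+g$. Here $u_i=\sum_{p\in I}\mathsf H_{ip}|g_p|$ for standard Gaussians $g_p$, and $g$ is an independent centered Gaussian of variance $\sigma^2=m-k_1$. We have
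$$\mathbb E[A_{il}\mid u_i]=\sqrt{2/\pi}\;u_i/\sigma+O(|u_i|^3/\sigma^3).$$
Moreover, $\mathbb Eu_i=\sqrt{2/\pi}\,h_i$ and $\mathbb E|u_i|^3=O(|h_i|^3+k_1^{3/2})$. Since $|h_i|\le k_1$,
$$\mathbb EA_{il}=\frac{2h_i}{\pi\sigma}+O(m^{-2c})\,\frac{|h_i|+\sqrt{k_1}}\sigma.$$

Let $x_i=\pm1$ be the sign of $h_i$, with ties broken arbitrarily. By (10), each sum $\sum_ix_iA_{il}$ with $l\in J$ has mean $\Omega(\sqrt{mk_1/L})$. These $k_2$ sums are independent and bounded by $m$. So their total has standard deviation at most $m\sqrt{k_2}$, which is negligible compared with its mean because $c<1/4$.

Label the rows by $x$ and the columns of $J$ by $+1$. With probability $1-o(1)$, the polarity is
$$\Omega\big(k_2\sqrt{mk_1/L}\,/\,m\big)=\Omega\big(m^{3/4-3c/2}/\sqrt L\big),$$
which exceeds $\gamma n^{-c}$ for large $m$.

Finally, suppose the loss or the ratio could be improved by a factor $n^{c'}$, with $0<c'\le1/8$. Take $c=c'/2$. A better ratio gives groups of polarity $\tilde\Omega(n^c\sqrt d)$ directly. A smaller loss gives such groups through Grothendieck's inequality and (9). By Lemma 1(a), no such groups exist under the null with high probability. This would give a test contradicting (b). $\square$

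## H Proof of Theorem 4

**Proof:** Let
$$\rho=\min\{\sqrt d,\ (\Delta/d)^{1/4},\ n^{1/8}\},$$
so that $\rho\sqrt d=\min\{d,\gamma\}$. Put $a=\lceil n/\rho^4\rceil$. Then $\max\{d,\rho^4,\sqrt n\}\le a\le n$ and $a\le2n/\rho^4$.

Take a random bipartite graph with $a$ left nodes, $n$ right nodes and edge probability $p=d/a$. Right degrees have mean $d$, and left degrees have mean $nd/a\le\Delta$. Chernoff bounds give (a).

Under $\mathbb P$, draw uniform signs $x_i$ on the left. On the right, independently let $y_l$ be a uniform sign with probability $a/n$, and zero otherwise. Give each edge $il$ an independent sign with mean $\theta x_iy_l$, where $\theta=\mu\rho/\sqrt d\le1$. The set $S$ consists of the left nodes and the support of $y$.

With probability $1-o(1)$, this support has size $(1+o(1))a$. Given such $x$ and $y$, the sum $\sum_{i,l}x_iy_lA_{il}$ has mean $(1+o(1))\theta da$ and variance $O(da)$. Since $\theta^2da\ge\mu^2\sqrt n\to\infty$, Chebyshev's inequality gives polarity $(1+o(1))\theta d$. This proves (b).

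Under $\mathbb Q$, the functions $1$, $A_{il}/\sqrt p$ and a multiple of $A_{il}^2-p$ form an orthonormal basis for one entry. The last function is omitted if $p=1$. Under $\mathbb P$, given $x$ and $y$, the entries are independent. The second function has conditional mean $\sqrt p\,\theta x_iy_l$, and the third has conditional mean zero.

Expand $f$ in the product basis and apply Cauchy–Schwarz. Let $(x',y')$ be an independent copy of $(x,y)$, and let $F$ range over sets of left–right pairs. For nonconstant $f$,
$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}\le\sum_{1\le|F|\le D}(p\theta^2)^{|F|}\Big(\mathbb E\prod_{il\in F}x_iy_l\Big)^2\le\sum_{t=1}^D\frac{(p\theta^2)^t}{t!}\,\mathbb E\langle x,x'\rangle^t\;\mathbb E\langle y,y'\rangle^t.$$
The second inequality holds because expanding the right side gives a sum of squared expectations over ordered $t$-tuples of pairs. Each set $F$ of size $t$ appears there $t!$ times.

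The terms with odd $t$ vanish. For even $t$, a sum of $N$ uniform signs has $t$-th moment at most $(tN)^{t/2}$. For $\langle x,x'\rangle$ we have $N=a$. For $\langle y,y'\rangle$, the number $N$ is binomial with mean $a^2/n$.

A binomial variable satisfies $\mathbb EN^j\le\mathbb EN\cdot\mathbb E(N+1)^{j-1}$. By induction and Minkowski's inequality, $\mathbb EN^j\le(\mathbb EN+j)^j$. Using $t!\ge(t/e)^t$ and $p\theta^2=\mu^2\rho^2/a$, the $t$-th term is at most
$$\Big(e\,p\theta^2\sqrt{a\,(a^2/n+D)}\Big)^t=\Big(e\mu^2\sqrt{\rho^4a/n+\rho^4D/a}\Big)^t\le\big(e\mu^2\sqrt{2+D}\big)^t.$$
The sum of these terms is $o(1)$, which proves (c). $\square$
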